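# How many samples per curve does functional PCA need? Minimax limits over all time-sampling designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the principal subspace of $n$ Gaussian curves of fixed rank $r$, with components of comparable strength and Sobolev smoothness $\alpha\ge1$. Each curve is read $m$ times, with noise of known level $\sigma\in[0,1]$. For a common grid, Amini and Wainwright obtained the rate $(\sigma^2/mn)^{2\alpha/(2\alpha+1)}+m^{-2\alpha}$. We determine how far this can be improved by choosing the times separately for each curve, even sequentially. The first term cannot be improved. The second is replaced by a quantity of order
$$1,\qquad \min\{n^{-2\alpha/(2\alpha+1)},\,n^{-4/5}\},\qquad n^{-1},\qquad (mn)^{-2\alpha}$$
when $m=1$, $m=2<r$, $3\le m\le r$ and $m>r$, respectively. For $m=2$ a further noise term appears. Thus $r+1$ exact readings per curve are necessary and sufficient to beat $n^{-1}$. With two exact readings and $r\geq3$, the rate is $n^{-4/5}$ for every $\alpha\in[1,2]$. Our bounds match for large $n$ and a large enough Sobolev radius, uniformly in $m$ and $\sigma$, except when $m=r=2$. We also solve the corresponding problem for sampling basis coefficients.

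## 1. Introduction

Functional data reach the statistician as finitely many readings of each curve. An estimate of the principal components therefore suffers both from the noise in the readings and from their limited number. It is natural to ask how much of the second loss is unavoidable, and how much comes from the choice of where to read.

Amini and Wainwright [2] gave a framework in which this question is precise. Their $n$ curves are Gaussian combinations of $r$ functions in a reproducing kernel Hilbert space, and the target is the span of these functions. Every curve passes through the same sampling operator, which returns $m$ numbers. Under regularity conditions, they bound the squared error for time sampling by a multiple of
$$\min\Big\{\Big(\frac{\sigma^2}{mn}\Big)^{\frac{2\alpha}{2\alpha+1}},\frac{\sigma^2}{n}\Big\}+m^{-2\alpha}\;\asymp\;\Big(\frac{\sigma^2}{mn}\Big)^{\frac{2\alpha}{2\alpha+1}}+m^{-2\alpha},\tag{1}$$
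and give a lower bound of this order for one component. In this model, $r$ complete curves determine the target exactly. The familiar floor $n^{-1}$ is absent, and any error left at $\sigma=0$ is caused by sampling.

Our aim is to find the smallest error that any time-sampling design permits. The lower bounds allow each reading to depend on all earlier ones. The matching upper bounds use designs chosen before any data are seen. Two features of the answer stand out when $r\ge3$ and $\sigma=0$.

First, there is a threshold at the rank. With $r$ readings per curve, no design beats $n^{-1}$. One more reading gives $n^{-2\alpha}$.

Second, with two readings per curve the rate equals $n^{-4/5}$ throughout $1\le\alpha\le2$. For the kernel $\min\{s,t\}$, the running example of [2], the error is then as small as if the components had a second derivative.

There is a large literature on functional PCA with curve-specific random times and a fixed noise level. Hall, Müller and Wang [12] found the rate $n^{-4/5}$ for twice differentiable eigenfunctions, and Paul and Peng [16] treated finite-rank models. Yan and Yao [20] obtained minimax rates from sparse to dense sampling, for eigenfunctions of growing index and for leading subspaces. Their spectra are infinite, and their rates contain a term of order at least $n^{-1}$. Common grids are studied in [5, 6], and Cai and Yuan [7] compared the two kinds of design for the mean. For a different covariance class, Belhakem [4] shows that one reading per curve is insufficient and lists sparse noiseless rates as unresolved. DeVore et al. [8] give rates that are uniform in the noise level for ordinary regression.

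The number $r+1$ is familiar from exact matrix completion; see Pimentel-Alarcón, Boston and Nowak [17]. In our model two readings already identify the subspace statistically, so counting equations does not give a rate. One must also exclude designs that gain information from nearly coincident times.

Several of our tools come from elsewhere. We merge local principal subspaces along a tree, as in hierarchical proper orthogonal decomposition [13], and control each merge by the basic excess-risk inequality for PCA (see [18]). Our three-reading estimator uses the variance reduction of multilevel Monte Carlo [10]. Our anchor construction is related to skeleton approximation [11]. Assouad's method is applied to sequential designs in the manner of [3].

Section 2 sets up the problem, and Section 3 describes the designs and estimators. Section 4 states the results. Sections 5 and 6 prove the upper and lower bounds, and Section 7 concludes.

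*Notation.* We write $|\cdot|$ for the Euclidean norm and the length of an interval, and $\|\cdot\|$ for the $L^2[0,1]$ norm. Squared norms of vector-valued functions are summed over coordinates. The orthogonal projection $P_V$ onto $V\subset L^2$ acts coordinatewise. The constants $c,C,n_0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $r$, $\alpha$, the radius $\rho$ and the space $\mathcal H$ below. A positive number divided by $0$ is $+\infty$.

## 2. Background and problem set-up

### 2.1. The Hilbert space

Fix a real $\alpha\ge1$, and put $d=\lceil\alpha\rceil$ and $w(t)=t^d(1-t)^d$. For time sampling we make the following assumption.

**(H)** $\mathcal H$ is a closed subspace of the Sobolev space $W^{\alpha,2}[0,1]$, carries an equivalent Hilbert norm, and contains $wg$ for every $g\in C^\infty[0,1]$.

This covers the full and periodic Sobolev spaces, and the space with kernel $\min\{s,t\}$.

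Let $\mathcal S_K$ be the piecewise polynomials of degree less than $d$ on $K$ equal cells. Let $\mathcal I_K$ denote interpolation in $\mathcal S_K$ at $d$ equally spaced interior nodes per cell. We use the standard bounds
$$\sup|f|+\|f'\|\le C\|f\|_{\mathcal H},\qquad \|f-\mathcal I_Kf\|\le CK^{-\alpha}\|f\|_{\mathcal H},\qquad \|\mathcal I_Kz\|^2\le C|z|^2/K,\tag{2}$$
where $z$ is any vector of nodal values. They follow from Sobolev embedding, the Bramble–Hilbert lemma [9] and scaling. We also use the interpolation inequality [14]
$$\|f\|_{W^{\alpha,2}}\le C\|f\|^{1-\alpha/d}\|f\|_{W^{d,2}}^{\alpha/d}.\tag{3}$$

### 2.2. Functional model and observations

The curves are $x_i=\sum_{j=1}^r s_j\beta_{ij}f_j$, for $i=1,\dots,n$, with independent $N(0,1)$ scores $\beta_{ij}$. The unknown $f_j$ are orthonormal in $L^2$, and
$$\|f_j\|_{\mathcal H}\le\rho,\qquad \tfrac12\le s_j^2\le1.\tag{4}$$
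This is the model of [2], with unknown signal strengths that are comparable as in their condition (A1).

Write $x_i(t)=\langle\beta_i,F(t)\rangle$, where $F=(s_1f_1,\dots,s_rf_r)$. Orthogonal transformations of $F$ do not change the law of $x_i$. We call $F$ *admissible* if it satisfies (4) after such a transformation. The covariance operator $\Gamma$ has kernel $\langle F(s),F(t)\rangle$ and range $\mathfrak F=\operatorname{span}\{f_j\}$. The loss of an $r$-dimensional estimate $\widehat{\mathfrak F}\subset L^2$ is
$$d_{\rm HS}^2(\widehat{\mathfrak F},\mathfrak F)=\|P_{\widehat{\mathfrak F}}-P_{\mathfrak F}\|_{\rm HS}^2=2\operatorname{tr}\big((I-P_{\widehat{\mathfrak F}})P_{\mathfrak F}\big).$$

A *reading* of curve $i$ at time $t$ is $y(t)=x_i(t)+\sigma\xi$. The variable $\xi\sim N(0,1)$ is drawn afresh for every reading, and $\sigma\in[0,1]$ is known.

A *design* repeatedly selects a curve and a time, as a function of the earlier readings and an independent random seed. It may read each curve at most $m$ times, in any order. It is *nonsequential* if its choices depend only on the seed. Estimators may use the seed as well. The minimax risk is
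$$\mathcal M_{m,n}(\sigma)=\inf_{\text{designs}}\ \inf_{\widehat{\mathfrak F}}\ \sup_{F\text{ admissible}}\mathbb E\,d_{\rm HS}^2(\widehat{\mathfrak F},\mathfrak F).$$

### 2.3. Approximation-theoretic quantities

For a subspace $V$, put
$$e(V)=\|F-P_VF\|^2=\operatorname{tr}((I-P_V)\Gamma).$$
By (2), $\sup|F|\le C$ and $e(\mathcal S_K)\le CK^{-2\alpha}$.

Let $\mathcal D_j$ be the dyadic intervals of length $2^{-j}$, and set $D_I=\sup_{s,t\in I}|F(s)-F(t)|^2$. Since $D_I\le|I|\int_I|F'|^2$,
$$\sum_{I\in\mathcal D_j}D_I\le C2^{-j}.\tag{5}$$

Every $f\in\mathfrak F$ has $\|f'\|\le C\|f\|$. The step function equal to $f(l/L)$ on $((l-1)/L,l/L]$ lies within $\|f'\|/L$ of $f$. We may therefore fix a constant $L\ge r$ such that
$$\frac1L\sum_{l=1}^Lf(l/L)^2\ge\frac{\|f\|^2}4,\qquad \sum_{l=1}^L\langle f,\chi_l\rangle^2\ge\frac{\|f\|^2}4\qquad(f\in\mathfrak F),\tag{6}$$
where the $\chi_l$ are the $L^2$-normalized indicators of these cells.

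## 3. Designs and estimators

Each estimator first produces a finite list of functions $\hat g_l$. It then returns an $r$-dimensional subspace $\widehat{\mathfrak F}$ minimizing $\sum_l\|\hat g_l-P_{\widehat{\mathfrak F}}\hat g_l\|^2$.

**Lemma 1.** *Suppose that $g_l\in\mathfrak F$ and $\sum_l\langle g_l,f\rangle^2\ge\gamma^2\|f\|^2$ for all $f\in\mathfrak F$. Then*
$$d_{\rm HS}^2(\widehat{\mathfrak F},\mathfrak F)\le8\gamma^{-2}\sum_l\|\hat g_l-g_l\|^2.$$

*Proof.* Let $\delta^2$ be the last sum. Comparison with $\mathfrak F$ gives $\sum\|(I-P_{\widehat{\mathfrak F}})\hat g_l\|^2\le\delta^2$. Hence $\sum\|(I-P_{\widehat{\mathfrak F}})g_l\|^2\le4\delta^2$. The left side is at least $\gamma^2d_{\rm HS}^2/2$, because $\sum g_l\otimes g_l\succeq\gamma^2P_{\mathfrak F}$. ∎

In Sections 3.1 and 3.2 the targets are $g_l=\Gamma\chi_l$, for $l\le L$. Applying (6) to $\Gamma f$ shows that they satisfy Lemma 1 with $\gamma=1/4$.

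### 3.1. Two readings per curve

Read $\lfloor n/2\rfloor$ curves, each at its own pair of independent uniform times $s,t$. Given a space $V$, define the *pair estimator*
$$\hat g_l=\sum_v \operatorname{Ave}\big[y(s)\chi_l(s)\,y(t)v(t)\big]\,v.\tag{7}$$
Here $v$ runs over an orthonormal basis of $V$, and Ave is the average over curves.

We use the other curves to learn a small space $V$ that approximates $F$ well. Fix levels $j_0\le J$ with $2^J\le n/4$. For $j_0\le j<J$, give each $I\in\mathcal D_j$ its own
$$N_j=\Big\lceil\frac n{28}\,2^{-j}\big(2^{-(j-j_0)/2}+2^{-(J-j)/2}\big)\Big\rceil\tag{8}$$
curves. This uses at most $2^J+n/4\le n/2$ curves. Read each of them at two independent uniform times $s,t\in I$.

The following *merging procedure* is needed only for $\alpha<2$. For $I\in\mathcal D_J$, let $U_I$ be the mean-zero polynomials of degree less than $d$ on $I$, extended by zero. Then $\dim U_I\le1$. For $j=J-1,\dots,j_0$ and each $I\in\mathcal D_j$, with halves $I'$ and $I''$, proceed as follows.

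1. Let $W_I$ be the orthogonal sum of $U_{I'}$, $U_{I''}$ and the span of the Haar function of $I$. Its members have mean zero, and $\dim W_I\le2r+1$.
2. In an orthonormal basis of $W_I$, form the matrix with entries
$$-\tfrac12|I|^2\operatorname{Ave}\big[(y(s)-y(t))^2\,v(s)\tilde v(t)\big],\tag{9}$$
using the curves of $I$. Call its symmetric part $\widehat\Gamma_I$.
3. Let $U_I$ be spanned by the top $\min\{r,\dim W_I\}$ eigenvectors of $\widehat\Gamma_I$.

Let $V_j$ be the sum of the step functions on $\mathcal D_j$ and the spaces $U_I$ with $I\in\mathcal D_j$. Then $V_J=\mathcal S_{2^J}$. We apply (7) with $V=V_{j_0}$.

### 3.2. Three readings per curve

Use the allocation (8) with $j_0=0$. Read each curve of $I$ at independent times $t,t'$ uniform on $I$ and $s$ uniform on $[0,1]$.

The space $\mathcal S_{2^J}$ has an orthonormal multiwavelet basis [1]. It consists of $d$ polynomials and, for each $I\in\mathcal D_j$ with $j<J$, of $d$ mean-zero functions supported on $I$. Estimate the coefficients of $g_l$ on the polynomials by (7). For a basis function $v$ belonging to $I$, use
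$$|I|\operatorname{Ave}\big[(y(t)-y(t'))\,v(t)\,y(s)\chi_l(s)\big].\tag{10}$$

### 3.3. More than $r$ readings per curve

Here we regress the other readings of a curve on its readings at $r$ anchor times. A given set of anchors may be degenerate for $F$, so we combine all $r$-subsets $A$ of $\{1/L,\dots,1\}$.

Put $p=\max\{1,\lfloor m/(2r)\rfloor\}$ and $q=m-rp$. Then $m/(2r)\le q\le4rp$. Give each $A$ its own $r+4$ pilot curves and $B\asymp n$ batches of $r+2$ curves. Read each of these curves $p$ times at each point of $A$, and call the vector of averages $u\in\mathbb R^r$.

Each batch also has $q$ *slots*. A slot is a time at which all curves of the batch are read once more. Distribute the $N=Bq\asymp mn$ slots as evenly as possible over the $dK\le N$ nodes of $\mathcal I_K$.

Let $U$ be the $(r+2)\times r$ matrix of the vectors $u$ in a batch, and let $Y$ be the vector of readings in one of its slots. Compute $(U^TU)^{-1}U^TY\in\mathbb R^r$. Average these vectors at each node and interpolate, which gives $\hat g_A:[0,1]\to\mathbb R^r$.

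Finally, let $\pi_A=\det(U_0^TU_0)$, where $U_0$ is the corresponding matrix for the pilot curves. Our list consists of the coordinates of all the functions $\pi_A\hat g_A$, omitting any $A$ with $\pi_A=0$.

## 4. Main results

For $(m,r)\ne(2,2)$, define
$$R_{m,n}(\sigma)=\begin{cases}1,&m=1,\\[2pt] \min\Big\{n^{-\frac{2\alpha}{2\alpha+1}},\ n^{-\frac45}+\big(\frac{\sigma^4}{n}\big)^{\frac{2\alpha}{4\alpha+1}}\Big\},&m=2<r,\\[6pt] \big(\frac{\sigma^2}{mn}\big)^{\frac{2\alpha}{2\alpha+1}}+n^{-1},&3\le m\le r,\\[6pt] \big(\frac{\sigma^2}{mn}\big)^{\frac{2\alpha}{2\alpha+1}}+(mn)^{-2\alpha},&m>r.\end{cases}$$

### 4.1. Achievable rates

**Theorem 1.** *Assume (H) and $(m,r)\neq(2,2)$. For all $n\ge n_0$ and $\sigma\in[0,1]$, there are a nonsequential design and an estimator such that*
$$\mathbb E\,d_{\rm HS}^2(\widehat{\mathfrak F},\mathfrak F)\le C\,R_{m,n}(\sigma)\qquad\text{for every admissible }F.$$

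### 4.2. Lower bounds

**Theorem 2.** *Assume (H) and $(m,r)\neq(2,2)$. There is a constant $\rho_0=\rho_0(r,\alpha,\mathcal H)$ such that, for $\rho\ge\rho_0$, $n\ge1$ and $\sigma\in[0,1]$,*
$$\mathcal M_{m,n}(\sigma)\ge c\,R_{m,n}(\sigma).$$

*Remarks.* (a) Under these assumptions, choosing the times sequentially gains at most a constant factor.

(b) The exponent $4/5$ has a geometric explanation. Two exact readings give the squared chord length $|F(s)-F(t)|^2$, up to a $\chi^2_1$ factor. Oscillations of $F$ with large curvature change short chords by enough to be detected. Suitable perturbations of bounded curvature do not. These are as hard to estimate as twice differentiable functions.

(c) The repeated times in Section 3.3 are only a convenience. They are redundant when $\sigma=0$. When $\sigma>0$, separating them slightly changes the law of the data arbitrarily little, uniformly in $F$.

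### 4.3. Consequences for time sampling

A common grid needs $m\gtrsim n^{1/(2\alpha)}$ to reach the rate $n^{-1}$, however small the noise. Theorems 1 and 2 give the requirement for the best design.

**Corollary 1.** *Assume (H), $r\ge3$ and $\rho\ge\rho_0$. Let $m$ and $\sigma\in[0,1]$ depend on $n\to\infty$.*

*(a) The minimax risk is $O(n^{-1})$ if and only if $m\ge3$ eventually and $\sigma^2n^{1/(2\alpha)}=O(m)$.*

*(b) It is $o(n^{-1})$ if and only if $m\ge r+1$ eventually and $\sigma^2n^{1/(2\alpha)}=o(m)$.*

Part of the gain at $m=2$ survives under the usual random design.

**Theorem 3.** *Assume (H), $r\ge3$, $\rho\ge\rho_0$, $n\ge n_0$ and $\sigma=0$. If each curve is read at two independent uniform times, the minimax risk over estimators is of order $\min\{n^{-2\alpha/(2\alpha+1)},n^{-3/4}\}$.*

For $\alpha=1$, the rate with two readings is therefore $n^{-2/3}$ at a fixed positive noise level, $n^{-3/4}$ with exact readings at random times, and $n^{-4/5}$ with exact readings at the best times.

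### 4.4. Basis sampling

The second example in [2] observes the first $m$ basis coefficients of each curve, with rate $(\sigma^2/n)^{2\alpha/(2\alpha+1)}+m^{-2\alpha}$.

In place of (H), let $\mathcal H$ be generated by an orthonormal sequence $(\psi_k)$, with
$$\|f\|_{\mathcal H}^2=\sum_k\langle f,\psi_k\rangle^2/\mu_k,\qquad \mu_k\asymp k^{-2\alpha},\qquad \alpha>1/2.$$
A reading is now $y(k)=\langle x_i,\psi_k\rangle+\sigma\xi$. A design may read at most $m$ distinct coefficients of each curve, once each.

**Theorem 4.** *In this model, let $\rho\ge\rho_0(r,\alpha,\mathcal H)$, $n\ge n_0$ and $\sigma\in[0,1]$. The minimax risk over all designs is of order $1$ for $m=1$. For $m\ge2$ it is of order*
$$\Big(\frac{\sigma^2}n\Big)^{\frac{2\alpha}{2\alpha+1}}+\Big(\frac{\sigma^2}{mn}\Big)^{\frac\alpha{\alpha+1}}+\begin{cases}n^{-1},&m\le r,\\(mn)^{-2\alpha},&m>r.\end{cases}$$
*Nonsequential designs attain these rates.*

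The threshold at $r+1$ persists, but $m=2$ is no longer special.

## 5. Proof of the achievable rates

The case $m=1$ is trivial, since the loss is at most $2r$. We repeatedly use the bound $\mathbb E X^2Y^2\le3\,\mathbb EX^2\,\mathbb EY^2$ for centered jointly Gaussian variables, conditionally on the times.

### 5.1. Two readings

Condition on $V$, which is independent of the curves used in (7). The statistic averaged there has mean $\langle g_l,v\rangle$ and second moment at most $C\|\chi_l\|^2\|v\|^2=C$. Moreover, $g_l=\langle a_l,F\rangle$ with $|a_l|\le1$, so $\|g_l-P_Vg_l\|^2\le e(V)$. By Lemma 1,
$$\mathbb E\,d_{\rm HS}^2\lesssim \mathbb E\big[\dim V/n+e(V)\big].\tag{11}$$
Taking $V=\mathcal S_K$ with $K\asymp n^{1/(2\alpha+1)}$ gives the rate $n^{-2\alpha/(2\alpha+1)}$.

Put $K_\sigma=(n/\sigma^4)^{1/(4\alpha+1)}$. The rate just obtained is the smaller entry in $R_{2,n}(\sigma)$ unless $\alpha<2$ and $K_\sigma\ge n^{1/(2\alpha+1)}$. Assume both conditions.

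**Lemma 2.** *Let $\Gamma_I$ be the compression of $\Gamma$ to $W_I$. Then*
$$e(V_j)-e(V_{j+1})\le\sqrt{2r}\sum_{I\in\mathcal D_j}\|\widehat\Gamma_I-\Gamma_I\|_{\rm HS}.$$

*Proof.* The space $V_{j+1}$ is the orthogonal sum of the step functions on $\mathcal D_j$ and the spaces $W_I$, $I\in\mathcal D_j$. The left side therefore equals $\sum_I\operatorname{tr}(\Gamma_I(P_{W_I}-P_{U_I}))$.

Since $\Gamma_I$ has rank at most $r$, its range lies in a subspace $U^*\subset W_I$ with $\dim U^*=\dim U_I$. The choice of $U_I$ gives $\operatorname{tr}(\widehat\Gamma_I(P_{U^*}-P_{U_I}))\le0$. Hence
$$\operatorname{tr}\big(\Gamma_I(P_{W_I}-P_{U_I})\big)\le\operatorname{tr}\big((\Gamma_I-\widehat\Gamma_I)(P_{U^*}-P_{U_I})\big)\le\sqrt{2r}\,\|\widehat\Gamma_I-\Gamma_I\|_{\rm HS}.\qquad∎$$

Condition on the finer levels, which determine $W_I$. We have
$$\mathbb E[(y(s)-y(t))^2\mid s,t]=|F(s)|^2+|F(t)|^2+2\sigma^2-2\langle F(s),F(t)\rangle.$$
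The first three terms integrate to zero against $v(s)\tilde v(t)$. So (9) is unbiased for $\langle v,\Gamma\tilde v\rangle$.

Since $\mathbb E\,v(s)^2\tilde v(t)^2=|I|^{-2}$, the variance of (9) is at most $C|I|^2(D_I+\sigma^2)^2/N_j$. There are at most $(2r+1)^2$ entries. Lemma 2, (5) and (8) give
$$\mathbb E\,e(V_{j_0})-e(V_J)\lesssim\sum_{j=j_0}^{J-1}\frac{4^{-j}+\sigma^2}{\sqrt{N_j}}\lesssim\frac1{\sqrt n}\sum_{j=j_0}^{J-1}\Big(2^{-\frac{3j}2+\frac{j-j_0}4}+\sigma^22^{\frac j2+\frac{J-j}4}\Big).$$
Summing the geometric series and using (11), we obtain
$$\mathbb E\,d_{\rm HS}^2\lesssim\frac{2^{j_0}}n+\frac{2^{-3j_0/2}}{\sqrt n}+\sigma^2\sqrt{\frac{2^J}n}+2^{-2\alpha J}.$$

Let $2^{j_0}$ and $2^J$ be the largest powers of two not exceeding $n^{1/5}$ and $\min\{n^{2/5},K_\sigma\}$, respectively. Then $j_0\le J$, and every term is at most $C(n^{-4/5}+K_\sigma^{-2\alpha})$. This proves Theorem 1 for $m=2$.

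*Upper bound in Theorem 3.* By (11), it suffices to treat $\alpha<3/2$. Take $2^{j_0}\asymp n^{1/4}$ and $2^J\asymp n^{1/2}$. Give level $j$ its own $n_j=\lfloor n2^{-(j-j_0)/2}/8\rfloor$ curves, which uses fewer than $n/2$ in total.

In (9), drop the factor $|I|^2$ and average over all $n_j$ curves. The entries remain unbiased, with variance at most $CD_I^2/n_j$. Lemma 2 and (5) give
$$\mathbb E\,e(V_{j_0})\lesssim n^{-1}+\sum_j2^{-j}n_j^{-1/2}\lesssim n^{-3/4}.$$
Since $\dim V_{j_0}\lesssim n^{1/4}$, (11) completes the proof.

### 5.2. Three readings

Because $\int v=0$, the estimate (10) has mean $\langle g_l,v\rangle$. Its variance is at most $C|I|(D_I+\sigma^2)/N_j$. By Lemma 1, (5) and (8),
$$\mathbb E\,d_{\rm HS}^2\lesssim\frac1n+\sum_{j<J}\frac{4^{-j}+\sigma^2}{N_j}+2^{-2\alpha J}\lesssim\frac1n+\frac{\sigma^22^J}n+2^{-2\alpha J}.$$
Take $2^J\asymp\min\{n^{1/2},(n/\sigma^2)^{1/(2\alpha+1)}\}$. This proves Theorem 1 for $3\le m\le r$, where $m\asymp1$.

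### 5.3. More than $r$ readings

Let $F_A$ be the $r\times r$ matrix with rows $F(a)^T$, $a\in A$. The anchor vector $u$ has covariance
$$\Sigma_A=F_AF_A^T+(\sigma^2/p)I\preceq CI.$$
Let $\lambda_A$ be its least eigenvalue. If $\lambda_A=0$, then $\pi_A=0$ almost surely and $A$ is omitted. Otherwise put $g_A=\Sigma_A^{-1}F_AF$. Its coordinates lie in $\mathfrak F$, and $\|g_A\|_{\mathcal H}\le C/\lambda_A$.

**Lemma 3.** *If $\lambda_A>0$, then*
$$\mathbb E\|\hat g_A-g_A\|^2\le C\lambda_A^{-2}\big(K^{-2\alpha}+\sigma^2K/N\big).$$

*Proof.* Gaussian conditioning gives $\beta=F_A^T\Sigma_A^{-1}u+\zeta$, with $\zeta$ centered and independent of $u$. The singular value decomposition of the square matrix $F_A$ shows that
$$\operatorname{Cov}\zeta=I-F_A^T\Sigma_A^{-1}F_A\preceq\frac{\sigma^2}{p\lambda_A}I.$$
A slot reading can thus be written as
$$y(t)=\langle g_A(t),u\rangle+\big(\langle F(t),\zeta\rangle+\sigma\xi\big).\tag{12}$$
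The $q$ bracketed errors of one curve are independent of $u$. Their covariance matrix is at most
$$\big(\sigma^2+Cq\sigma^2/(p\lambda_A)\big)I\preceq(C\sigma^2/\lambda_A)I.$$

Each slot estimate is therefore unbiased for $g_A(t)$. A Wishart matrix with $r+2$ degrees of freedom satisfies $\mathbb E(U^TU)^{-1}=\Sigma_A^{-1}$ [15], and the batches are independent. For each coordinate, the $N$ slot estimates consequently have covariance at most $C\sigma^2\lambda_A^{-2}I$.

Each nodal average uses at least $\lfloor N/(dK)\rfloor$ slots, so its variance is at most $C\sigma^2\lambda_A^{-2}K/N$. Now apply (2). ∎

By (6), $\sum_lF(l/L)F(l/L)^T\succeq(L/8)I$. The Cauchy–Binet formula gives $\sum_A(\det F_A)^2\ge(L/8)^r$. Hence there is a set $A_*$ for which all singular values of $F_{A_*}$ lie in $[c,C]$. The coordinates of the functions $\pi_Ag_A$ then satisfy Lemma 1 with $\gamma=c\pi_{A_*}$.

The ratio $\pi_A/\det\Sigma_A$ is a product of independent $\chi^2$ variables with $5,\dots,r+4$ degrees of freedom [15]. It therefore has finite moments of orders $2$ and $-2$. For $A\ne A_*$, independence gives
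$$\mathbb E(\pi_A/\pi_{A_*})^2\le C(\det\Sigma_A)^2\le C\lambda_A^2.$$
The same bound is trivial for $A=A_*$. The pilot curves are independent of the batches, so
$$\mathbb E\,d_{\rm HS}^2\lesssim\sum_A\lambda_A^2\,\mathbb E\|\hat g_A-g_A\|^2\lesssim K^{-2\alpha}+\sigma^2K/N.$$
Take $K=\lfloor\min\{N/d,(N/\sigma^2)^{1/(2\alpha+1)}\}\rfloor$. This completes the proof of Theorem 1.

### 5.4. Upper bounds in Theorem 4

Put $z_k=\int F\psi_k\in\mathbb R^r$, so that $\sum_kk^{2\alpha}|z_k|^2\le C$. For a large constant $L$, the second bound in (6) holds with $\chi_l=\psi_l$.

*The case $2\le m\le r$.* For each $l\le L$ and $k\le K$, use $\lceil cn(k^{-2\alpha}+K^{-1})\rceil$ curves to average $y(k)y(l)-\sigma^2\mathbf 1\{k=l\}$. This requires at most $n$ curves if $c$ and $K/n$ are small.

The statistic has mean $\langle\Gamma\psi_l,\psi_k\rangle$ and variance at most $C(|z_k|^2+\sigma^2)$. Lemma 1 gives risk at most
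$$C\big(n^{-1}+\sigma^2K^2/n+K^{-2\alpha}\big).$$
Take $K\asymp\min\{n^{1/(2\alpha)},(n/\sigma^2)^{1/(2\alpha+2)}\}$, which is $o(n)$.

*The case $m>r$.* From a reading $y$, form $y\pm\sigma\xi'$ with an independent $\xi'\sim N(0,1)$. These act as two readings with independent errors of variance $2\sigma^2$. A coefficient can thus serve both as an anchor and as a slot.

Apply Section 3.3 with $A\subset\{1,\dots,L\}$, $p=1$ and $q=\min\{m-r,K\}$. Assign the indices $1,\dots,K$ cyclically to the slots, and replace interpolation by series truncation. If $K\le B(m-r)$, each index occurs in at least $\lfloor Bq/K\rfloor\ge1$ batches, and at most once in each.

By (12), a single slot estimate has variance at most $C\sigma^2\lambda_A^{-2}$. Hence
$$\mathbb E\|\hat g_A-g_A\|^2\lesssim\lambda_A^{-2}\Big(K^{-2\alpha}+\frac{\sigma^2K}n+\frac{\sigma^2K^2}{mn}\Big).$$
Since $\sum_{l\le L}z_lz_l^T\succeq I/8$, the pilot weights remove the factor $\lambda_A^{-2}$ as before. Take $K$ to be the integer part of
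$$\min\{B(m-r),\ (n/\sigma^2)^{1/(2\alpha+1)},\ (mn/\sigma^2)^{1/(2\alpha+2)}\}.\qquad∎$$

## 6. Proof of the lower bounds

### 6.1. Preliminaries

Fix a design. By the chain rule, the Kullback–Leibler divergence between two laws of the data is the expected sum of the conditional divergences of successive readings. Design choices are functions of the seed and earlier readings, and the curves are independent. Given the past, a reading therefore has the ordinary Gaussian conditional law given the earlier readings of its own curve, with the realized times treated as fixed.

Suppose that two centered Gaussian vectors of bounded dimension have covariances $\Sigma,\Sigma'$ with spectra in $[c,C]$. Given that the other coordinates equal $z$, the conditional laws of the last coordinate satisfy
$$\mathrm{KL}\le C\|\Sigma-\Sigma'\|_{\rm HS}^2\,(1+|z|^2).\tag{13}$$
Indeed, the regression coefficients and residual variance are Lipschitz functions of the covariance on this set, and the residual variance lies in $[c,C]$.

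Most of our examples perturb a fixed $F_0$ with $\int F_0F_0^T=\frac34I$. If $\|F-F_0\|\le1/8$, the singular values of $F$ lie in $[1/\sqrt2,1]$. If also $\|F-F_0\|_{\mathcal H}\le1$, then $F$ is admissible for $\rho\ge\sqrt2(\|F_0\|_{\mathcal H}+1)$. For admissible $F$ and any $r$-dimensional $\mathfrak F'$, the bound $\Gamma\preceq P_{\mathfrak F}$ gives
$$d_{\rm HS}^2(\mathfrak F,\mathfrak F')\ge2\|(I-P_{\mathfrak F'})F\|^2.\tag{14}$$

For $\omega\in\{\pm1\}^K$, let $\omega^k$ be $\omega$ with its $k$th sign reversed.

**Lemma 4.** *Let $F_\omega=F_0+\sum_k\omega_kH_k$ be admissible, where the $H_k$ are orthogonal and $\|H_k\|^2\ge c\varepsilon^2/K$. Suppose that every difference $\Delta=F_\omega-F_{\omega'}$ satisfies*
$$\Big\|\int F_{\omega'}\Delta^T\Big\|_{\rm HS}\le\tfrac12\|\Delta\|.\tag{15}$$
*If $\sum_k\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega^k})\le K/2$ for all $\omega$, then every estimator has maximal risk at least $c\varepsilon^2$. The same holds with $\mathrm{KL}$ in place of $\mathrm{TV}$.*

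*Proof.* By (15) and (4), $\|P_{\mathfrak F_{\omega'}}\Delta\|^2\le\|\Delta\|^2/2$. Then (14) gives
$$d_{\rm HS}^2(\mathfrak F_\omega,\mathfrak F_{\omega'})\ge\|\Delta\|^2\ge c\varepsilon^2\,\mathrm{Ham}(\omega,\omega')/K.$$
Replacing an estimator by the nearest $\mathfrak F_{\hat\omega}$ at most doubles its distance to the truth. Under the uniform prior, Assouad's argument [19] gives
$$\mathbb E\,\mathrm{Ham}(\hat\omega,\omega)\ge\tfrac12\sum_k\big(1-\mathbb E_\omega\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega^k})\big)\ge K/4,$$
where $\mathbb E_\omega$ averages over the prior. The last claim follows from the inequalities of Pinsker and Jensen. ∎

For time sampling, put
$$G_0(t)=M(1,t,\dots,t^{r-1})^T,\qquad F_0=wG_0,$$
where the invertible matrix $M$ makes $\int F_0F_0^T=\frac34I$. All perturbations of this $F_0$ will have the form $F=wG$.

A reading of $\langle\beta,F\rangle$ at noise level $\sigma$ can be simulated from a reading of $\langle\beta,G\rangle$ at any noise level $\sigma'\le\sigma$. One multiplies by $w(t)\le1$ and adds independent noise. It therefore suffices to bound divergences for readings of $\langle\beta,G\rangle$.

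Fix a smooth nonzero function $b$ supported in $[1/4,3/4]$, with $\int b=0$ and $|b|\le1$. Divide $[1/4,3/4]$ into $K$ equal intervals, and let $b_k$ be $b$ rescaled from $[0,1]$ to the $k$th interval. The supports of the $b_k$ are at least $1/(4K)$ apart. For a fixed smooth unit vector field $\nu$, set
$$u_\omega=\varepsilon\sum_k\omega_kb_k,\qquad G_\omega=G_0+u_\omega\nu,\qquad\varepsilon\le c_0K^{-\alpha}.\tag{16}$$
By (3), $\|wu_\omega\nu\|_{\mathcal H}\le C\varepsilon K^\alpha$. So $F_\omega=wG_\omega$ is admissible when $c_0$ is small.

The functions $H_k=\varepsilon wb_k\nu$ have disjoint supports, and $\|H_k\|^2\asymp\varepsilon^2/K$. Since $\int b_k=0$, we have $\|\int F_0H_k^T\|_{\rm HS}\le C\varepsilon K^{-2}$. The left side of (15) is therefore at most $(C/K+\varepsilon)\|\Delta\|$. Thus (15) holds for $K\ge K_0$, a constant. Below, we round $K$ up to an integer at least $K_0$ without further comment.

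### 6.2. Bounds valid for every $m$

Take $\nu=e_1$. Run the design under $\omega$ and $\omega^k$ with the same seed, scores and noise. The two runs agree unless some reading falls in the support of $b_k$. Hence
$$\sum_k\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega^k})\le mn.$$
With $K=2mn$, Lemma 4 gives the lower bound $c(mn)^{-2\alpha}$. For a common grid, the same argument with $K=2m$ gives $cm^{-2\alpha}$.

If $\sigma>0$, adjoin the scores to the data, which can only increase the divergence. A reading of curve $i$ at time $t$ then contributes $2\varepsilon^2\beta_{i1}^2b_k(t)^2/\sigma^2$. Therefore
$$\sum_k\mathrm{KL}(\mathbb P_\omega,\mathbb P_{\omega^k})\le2mn\varepsilon^2/\sigma^2.$$
Taking $K=(mn/\sigma^2)^{1/(2\alpha+1)}$ and $\varepsilon=cK^{-\alpha}$ gives the lower bound $c(\sigma^2/mn)^{2\alpha/(2\alpha+1)}$. This proves Theorem 2 for $m>r$.

### 6.3. The barrier for $m\le r$

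We may take $\sigma=0$. Let $G_\theta(t)=G_0(t)+\theta t^re_1$, so that $wG_\theta$ is admissible for small $\theta$. Since $wt^r\notin\mathfrak F_0$, (14) gives
$$d_{\rm HS}^2(\mathfrak F_\theta,\mathfrak F_0)\ge c\theta^2.$$

Repeated times carry no information. Consider readings of $X=\langle\beta,G_\theta\rangle$ at distinct times $t_1,\dots,t_j$, where $j\le m\le r$. An invertible triangular map, which does not depend on $\theta$, converts them to the divided differences
$$\big(X[t_1],\dots,X[t_1,\dots,t_j]\big)^T=(TM^T+\theta ae_1^T)\beta.$$
Here $T_{ik}$ and $a_i$ are the divided differences of $t^{k-1}$ and $t^r$ at $t_1,\dots,t_i$.

These numbers are bounded uniformly in the times, by the mean value theorem for divided differences. Moreover, $T_{ik}=0$ for $k<i$, and $T_{ii}=1$. Because $j\le r$, the matrix $T$ contains a $j\times j$ unit triangular block. Its $j$ singular values thus lie in $[c,C]$, however close together the times are.

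For small $\theta$, the covariance of the divided differences therefore has spectrum in $[c,C]$. It differs from its value at $\theta=0$ by $O(\theta)$. By (13), each reading of curve $i$ contributes at most $C\theta^2(1+|\beta_i|^2)$. Hence
$$\mathrm{KL}(\mathbb P_0,\mathbb P_\theta)\le Cn\theta^2.$$
Take $\theta=c/\sqrt n$. Le Cam's two-point bound [19] gives risk at least $c/n$. Together with Section 6.2, this proves Theorem 2 for $3\le m\le r$.

For $m=1$, take smooth orthonormal functions $a_0,\dots,a_r$ with disjoint compact supports in $(0,1)$. The maps
$$F^\pm=\big((a_0\pm a_1)/\sqrt2,\ a_2,\dots,a_r\big)$$
are admissible for large $\rho$, and $|F^+(t)|=|F^-(t)|$ for every $t$. They give the same law of the data, while their subspaces are $\sqrt2$ apart. The risk is thus bounded below by a constant.

### 6.4. Two readings

Let $m=2<r$. The vectors $G_0(t),G_0'(t),G_0''(t)$ are linearly independent for every $t$. Gram–Schmidt therefore gives a smooth unit field $\nu(t)$ orthogonal to both $G_0(t)$ and $G_0'(t)$. Use this field in (16). By Taylor's formula,
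$$|\langle G_0(s),\nu(t)\rangle|\le C|s-t|^2.\tag{17}$$

Suppose that a curve is read at $s$ and then at $t$, with results $Y_1$ and $Y_2$. Put
$$h=|t-s|,\qquad \tau^2=h^2+\sigma^2,\qquad Z=(Y_2-Y_1)/\tau.$$
If $\tau=0$, the second reading repeats the first and can be ignored.

**Lemma 5.** *For small $c_0$, the covariance $\Sigma_\omega$ of $(Y_1,Z)$ at fixed $s,t$ has spectrum in $[c,C]$. It equals $\Sigma_{\omega^k}$ unless $s$ or $t$ lies in the support of $b_k$. In all cases,*
$$\|\Sigma_\omega-\Sigma_{\omega^k}\|_{\rm HS}\le C\eta(h),\qquad\eta(h)=\varepsilon+\frac{\varepsilon^2\,\mathbf 1\{h\ge1/(4K)\}}{h^2+\sigma^2}.$$

*Proof.* By Section 6.3, the matrix with rows $G_0(s)$ and $G_0[s,t]$ has singular values in $[c,C]$. Replacing $G_0$ by $G_\omega$ changes it by $O(\varepsilon K)$, which is $O(c_0)$ because $\alpha\ge1$. Counting the signal and the noise of the second reading,
$$\operatorname{Var}(a_1Y_1+a_2Z)\ge c\big(a_1^2+a_2^2h^2/\tau^2\big)+a_2^2\sigma^2/\tau^2\ge c|a|^2.$$
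The upper bound on the spectrum follows from $h\le\tau$ and $\sigma\le\min\{\tau,1\}$.

Next, $|G_\omega|^2=|G_0|^2+\varepsilon^2\sum_kb_k^2$ does not depend on $\omega$. The variances of $Y_1$ and $Y_2$ are therefore unchanged by a sign reversal. Their covariance is
$$\langle G_0(s),G_0(t)\rangle+u_\omega(t)\langle G_0(s),\nu(t)\rangle+u_\omega(s)\langle\nu(s),G_0(t)\rangle+u_\omega(s)u_\omega(t)\langle\nu(s),\nu(t)\rangle.$$

Reverse $\omega_k$. Nothing changes unless $s$ or $t$ is in the support of $b_k$. By (17), the middle terms change by at most $C\varepsilon h^2$. The last term changes by at most $2\varepsilon^2$, and only if $s$ and $t$ lie in the supports of different bumps. In that case $h\ge1/(4K)$.

A change of $\delta$ in this covariance changes the entries of $\Sigma_\omega$ by $0$, $\delta/\tau$ and $-2\delta/\tau^2$. Since $\tau\le\sqrt2$, the claim follows. ∎

First readings contribute no divergence, and each curve meets at most two bumps. Lemma 5 and (13) give
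$$\sum_k\mathrm{KL}(\mathbb P_\omega,\mathbb P_{\omega^k})\le C\sum_{i=1}^n\mathbb E\big[\eta(h_i)^2(1+Y_{i1}^2)\big].\tag{18}$$
For every design, $|Y_{i1}|\le C|\beta_i|+|\xi_{i1}|$ and $\eta\le\varepsilon+16\varepsilon^2/(K^{-2}+\sigma^2)$. Lemma 4 thus applies with
$$\varepsilon^2=c\min\Big\{K^{-2\alpha},\ \frac Kn,\ (K^{-2}+\sigma^2)\sqrt{K/n}\Big\}.$$

First choose $K=\min\{n^{1/(2\alpha+1)},n^{1/5}\}$. The middle entry is smallest, and we obtain the lower bound
$$c\min\{n^{-2\alpha/(2\alpha+1)},\,n^{-4/5}\}.$$
For $\sigma>0$, also choose $K=\max\{n^{1/(2\alpha+1)},K_\sigma\}$. Now the first entry is smallest, and we obtain
$$c\min\{n^{-2\alpha/(2\alpha+1)},\,(\sigma^4/n)^{2\alpha/(4\alpha+1)}\}.$$
The sum of these two minima is at least $R_{2,n}(\sigma)$. This completes the proof of Theorem 2.

*Lower bound in Theorem 3.* For independent uniform times and $\sigma=0$, we have $\mathbb E\,\eta(h)^2\le C(\varepsilon^2+\varepsilon^4K^3)$ and $\mathbb E[Y_1^2\mid s,t]\le C$. By (18), we may take
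$$\varepsilon^2=c\min\{K^{-2\alpha},\ K/n,\ 1/(K\sqrt n)\}.$$
Choose $K=\min\{n^{1/(2\alpha+1)},n^{1/4}\}$. ∎

### 6.5. Lower bounds in Theorem 4

Take $F_0=\frac{\sqrt3}2(\psi_1,\dots,\psi_r)$ and $H_k=\varepsilon K^{-1/2}\psi_{r+k}e_1$, with $\varepsilon\le c_0K^{-\alpha}$. The maps $F_\omega$ are admissible, and (15) holds because $\int F_0H_k^T=0$.

The coupling of Section 6.2 gives the lower bound $c(mn)^{-2\alpha}$. For $\sigma>0$, each curve supplies at most $\min\{m,K\}$ perturbed readings. Adjoining the scores gives
$$\sum_k\mathrm{KL}(\mathbb P_\omega,\mathbb P_{\omega^k})\le\frac{2n\varepsilon^2\min\{m,K\}}{K\sigma^2}.$$
With $\varepsilon=cK^{-\alpha}$, the choices $K=(n/\sigma^2)^{1/(2\alpha+1)}$ and $K=(mn/\sigma^2)^{1/(2\alpha+2)}$ yield the two noise terms.

For $m\le r$, we may again take $\sigma=0$. Put $F_\theta=F_0+\theta\psi_{r+1}(1,\dots,1)$ and $\theta_0=1/(4\sqrt r)$. For $|\theta|\le2\theta_0$, the Gram matrix of $F_\theta$ has spectrum in $[3/4,1]$, so $F_\theta$ is admissible for large $\rho$.

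Its subspace is the hyperplane in $\operatorname{span}\{\psi_1,\dots,\psi_{r+1}\}$ with normal $(\theta,\dots,\theta,-\sqrt3/2)$. Hence $d_{\rm HS}(\mathfrak F_\theta,\mathfrak F_{\theta'})\ge c|\theta-\theta'|$.

Only the first $r+1$ coefficient vectors of $F_\theta$ are nonzero. For $\theta\in[\theta_0,2\theta_0]$, any $r$ of them are linearly independent. By compactness, (13) applies and gives $\mathrm{KL}(\mathbb P_\theta,\mathbb P_{\theta'})\le Cn(\theta-\theta')^2$. The two-point bound yields $c/n$.

Finally, when $m=1$, the parameters $\pm\theta_0$ give identical laws and distinct subspaces. ∎

## 7. Discussion

We have determined the cost of sampling in the finite-rank model of [2] when the design is free. Without noise, and under the assumptions of Section 4, the minimax rates are as follows.

| Readings per curve | Common design | Best time sampling | Best basis sampling |
|---|---|---|---|
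| $m=1$ | $1$ | $1$ | $1$ |
| $m=2<r$ | $1$ | $\min\{n^{-2\alpha/(2\alpha+1)},n^{-4/5}\}$ | $n^{-1}$ |
| $3\le m\le r$ | $1$ | $n^{-1}$ | $n^{-1}$ |
| $m>r$ | $m^{-2\alpha}$ | $(mn)^{-2\alpha}$ | $(mn)^{-2\alpha}$ |

Once $m>r$, the time-sampling rate depends only on the total number $mn$ of readings, at every noise level in $[0,1]$. It is then the rate for estimating a single smooth function from $mn$ samples.

Time sampling with $m=r=2$ remains unresolved at small noise. Our proofs give the lower bound $(\sigma^2/n)^{2\alpha/(2\alpha+1)}+n^{-1}$ and the upper bound of Section 5.1. These agree for fixed $\sigma>0$, but not at $\sigma=0$. We have also not treated time sampling with $1/2<\alpha<1$. Finally, the designs use $r$, $\alpha$, $\rho$ and $\sigma$, and both the constants and $n_0$ may grow rapidly with $r$ and $\rho$.

## References

[1] Alpert, B. K. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM J. Math. Anal.* **24**.

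[2] Amini, A. A. and Wainwright, M. J. (2012). Sampled forms of functional PCA in reproducing kernel Hilbert spaces. *Ann. Statist.* **40** 2483–2510.

[3] Arias-Castro, E., Candès, E. J. and Davenport, M. A. (2013). On the fundamental limits of adaptive sensing. *IEEE Trans. Inform. Theory* **59**.

[4] Belhakem, R. (2026). Pooled functional principal components under noisy and random sampling. arXiv:2612.19308.

[5] Belhakem, R., Picard, F., Rivoirard, V. and Roche, A. (2021). Minimax estimation of functional principal components from noisy discretized functional data. arXiv:2110.12739.

[6] Bourarach, N., Picard, F., Rivoirard, V. and Roche, A. (2026). Minimax estimation of functional principal components from noisy discretized functional data: the case of smooth processes. arXiv:2605.06417.

[7] Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. *Ann. Statist.* **39**.

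[8] DeVore, R., Nowak, R. D., Parhi, R., Petrova, G. and Siegel, J. W. (2025). Optimal recovery meets minimax estimation. arXiv:2502.17671.

[9] Dupont, T. and Scott, R. (1980). Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* **34**.

[10] Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Oper. Res.* **56**.

[11] Goreinov, S. A., Tyrtyshnikov, E. E. and Zamarashkin, N. L. (1997). A theory of pseudoskeleton approximations. *Linear Algebra Appl.* **261**.

[12] Hall, P., Müller, H.-G. and Wang, J.-L. (2006). Properties of principal component methods for functional and longitudinal data analysis. *Ann. Statist.* **34**.

[13] Himpe, C., Leibner, T. and Rave, S. (2018). Hierarchical approximate proper orthogonal decomposition. *SIAM J. Sci. Comput.* **40**.

[14] Lions, J.-L. and Magenes, E. (1972). *Non-Homogeneous Boundary Value Problems and Applications I*. Springer.

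[15] Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley.

[16] Paul, D. and Peng, J. (2009). Consistency of restricted maximum likelihood estimators of principal components. *Ann. Statist.* **37**.

[17] Pimentel-Alarcón, D. L., Boston, N. and Nowak, R. D. (2016). A characterization of deterministic sampling patterns for low-rank matrix completion. *IEEE J. Sel. Top. Signal Process.* **10**.

[18] Reiß, M. and Wahl, M. (2020). Nonasymptotic upper bounds for the reconstruction error of PCA. *Ann. Statist.* **48**.

[19] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

[20] Yan, S. and Yao, F. (2026). Functional principal component analysis: Minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.
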